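# Horizon-Free Estimation of the Transition Density under Time-Dependent Markov Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oracle inequality of Banerjee, Rao and Honnappa for controlled Markov chains charges $|m|\log n/n$ for a histogram with $|m|$ cells built from $n$ transitions. We ask what the right charge is when the controls are Markov but depend on time in an arbitrary way. Uniformly in the horizon, the answer is $|m|\log|m|/n$. We prove an oracle inequality with this penalty in empirical Hellinger loss, without mixing, recurrence or smoothness assumptions. We also show that no estimator does better in the worst case, even when the policy is known. For controllers with $k$ hidden memory states, the factor becomes $\log(k|m|)$. The upper bound rests on an inequality for martingales that stay close to a few values at each time. The lower bound rests on a Markov policy that uses the clock as memory.

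## 1 Introduction

In a **controlled Markov chain (CMC)** $\{(X_i,a_i)\}$, the next state is drawn from a transition density $s$ evaluated at the current state and control:
$$
\mathbb P(X_{i+1}\in dy\mid X_0,a_0,\dots,X_i,a_i)=s(X_i,a_i,y)\,\mu(dy).
$$
Banerjee, Rao and Honnappa [1] estimate $s$ by a histogram on a dyadic partition $m$ selected from the data. Extending Sart's result for homogeneous chains [11], they obtain an oracle inequality in empirical Hellinger loss, with a penalty of order $|m|\log n/n$, for arbitrary controls. The factor $\log n$ also appears in later work on contextual decision processes [4] and, under a different loss, on finite chains without mixing assumptions [3].

For arbitrary controls, some factor that grows with $n$ is unavoidable. A controller can keep visiting a cell until the data in it are misleading, and then leave for good. Such optional stopping is known to cost an iterated logarithm, both for sample means [12] and for arbitrary estimators [8, 10]. However, the stopping rules involved must remember a running sum.

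The applications in [1, Section 4.2] single out **Markov controls**, for which the law of $a_i$ depends only on $X_i$ and on the time $i$. Optimal policies for finite-horizon problems are of this kind. The resulting chain need not mix, recur or have a limiting occupation measure, but the controller has no visible place to keep a running sum. This raises two questions. Can the horizon be removed from the logarithm? If so, is the rate the parametric one, $|m|/n$? We show that the first answer is yes and the second is no.

**Technical Contributions:** Theorem 1 gives an oracle inequality for Markov controls with a penalty of order $|m|\log(2|m|)/n$. A refinement pays the logarithm only once per state-control cell, which yields logarithm-free rates for finite CMCs and Hölder classes (Section 4). Theorem 2 determines the worst-case minimax risk over partitions of a given size. Both theorems also cover controllers with hidden memory. There are two difficulties.

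1. **Question of the horizon.** We must show that a finite-state controller cannot tie the number of visits to a cell to the noise in that cell, once the number is large. The tool is Theorem 3: a martingale in $[0,1]$ that takes at most $w$ values at each time satisfies $\mathbb E\sum_i|g_i-g_{i-1}|^{3/2}\le C^w$, whatever its length. Such martingales were studied by Sonin [13]. The closest quantitative results we know concern the coin problem for branching programs. Induction on the width is used in [14], following Brody–Verbin and Steinberger, and the exponent $1/3$ of our Lemma 3 appears in [5]. Those bounds depend on the length of the program. Ours does not, and it is stable under perturbation, as continuous state spaces require.

2. **Question of the clock.** A Markov policy can park the chain in a state labelled $v$ and resume work during a time slot reserved for $v$. Nesting this device adds state counts where an ordinary automaton would multiply them. As a result, polynomially many states suffice to sum exponentially many observations accurately (Lemma 6). That a clock strengthens a finite automaton goes back to Cover [7]. Here the additional power comes from choosing *when* to sample.

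### 1.1 Notation

The state space $\chi$ and the control space $\mathbb I$ are standard Borel, and $\mu$ is a finite measure on $\chi$. We write $U_i=(X_i,a_i)$ and observe $U_0,\dots,U_{n-1},X_n$.

A *partition* $m$ is a finite partition of $\chi\times\mathbb I\times\chi$ into measurable cells $K=I_K\times Y_K$, where $I_K\subseteq\chi\times\mathbb I$ and $\mu(Y_K)>0$. We call $I_K$ the *row* of $K$ and $Y_K$ its *destination*. The number of distinct rows is $r(m)\le|m|$. The set of nonnegative functions that are constant on each cell is $V_m$. The letter $C$ denotes universal constants, which may differ between occurrences.

## 2 Risk Bounds under Finite-State Controls

**Definition 1.** The controls are **$k$-state** if there are memory variables $W_i\in\{1,\dots,k\}$, possibly unobserved, and kernels $\pi_i$ with the following property. Given the past up to $(X_i,W_i)$, the pair $(a_i,W_{i+1})$ has law $\pi_i(\cdot\mid X_i,W_i)$. Given all of these variables, $X_{i+1}$ has density $s(U_i,\cdot)$.

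The initial law and the dependence of $\pi_i$ on $i$ are unrestricted. Markov controls are the case $k=1$.

Put $p_K(u)=\mathbf 1_{I_K}(u)\int_{Y_K}s(u,y)\,\mu(dy)$, and define
$$
N_K=\sum_{i<n}\mathbf 1_K(U_i,X_{i+1}),\quad \Gamma_K=\sum_{i<n}p_K(U_i),\quad Z_K=\big(\sqrt{N_K}-\sqrt{\Gamma_K}\big)^2,\quad n_I=\sum_{i<n}\mathbf 1_I(U_i).
$$
With $0/0=0$, the **histogram** and the **empirical Hellinger distance** of [1] are
$$
\hat s_m=\sum_{K\in m}\frac{N_K}{n_{I_K}\mu(Y_K)}\mathbf 1_K,\qquad
\mathcal H^2(f,f')=\frac1{2n}\sum_{i<n}\int\Big(\sqrt{f(U_i,y)}-\sqrt{f'(U_i,y)}\Big)^2\mu(dy).
$$
We abbreviate $B_f=2n\mathcal H^2(s,f)$ and $B_m=\inf_{f\in V_m}B_f=2n\mathcal H^2(s,V_m)$. The deterministic bias is $h_n^2(s,V_m)=\inf_{f\in V_m}\mathbb E\mathcal H^2(s,f)$.

If $g\ge0$ has mean $\bar g$ under a finite measure $\nu$, then [2, Lemma 2]
$$
\int(\sqrt g-\sqrt{\bar g})^2d\nu\le2\inf_{c\ge0}\int(\sqrt g-c)^2d\nu. \tag{2.1}
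$$
Indeed, normalise $\nu$ and let $c\le\sqrt{\bar g}$ be the mean of $\sqrt g$. The two sides are then $2\bar g-2c\sqrt{\bar g}$ and $2\bar g-2c^2$. Applying (2.1) in each cell and using the triangle inequality gives
$$
2n\mathcal H^2(s,\hat s_m)\le4B_m+2\sum_{K\in m}Z_K. \tag{2.2}
$$
The next proposition bounds the last sum without reference to $n$. Its proof is outlined in Appendix A and completed in Section B.5.

**Proposition 1.** *Let the controls be $k$-state, let $m$ be a partition, and let $w$ be $k$ times the number of distinct destinations in $m$. Let $m_0\subseteq m$ consist of $M\ge1$ cells with $r$ distinct rows. Fix $f\in V_m$ and $x>0$. Each of the following holds with probability at least $1-5e^{-x}$:*
$$
\sum_{K\in m_0}Z_K\le C\big[M\log(2wM)+x+\log(1+\mathbb EB_m)\big], \tag{2.3}
$$
$$
\sum_{K\in m_0}Z_K\le C\big[M+r\log(2wM)+x+\log(1+\mathbb EB_m)+B_f\big]. \tag{2.4}
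$$

Now let $\chi=[0,1]^{d_1}$, $\mathbb I=[0,1]^{d_2}$ and $d=2d_1+d_2$. A **dyadic partition** is obtained from $[0,1]^d$ by finitely many splits of a cube into its $2^d$ children. Write $m'\succeq m$ if $m'$ refines $m$, and $m\vee m'$ for the coarsest common refinement. Let $\mathcal M$ be a finite family of dyadic partitions closed under $\vee$, such as all those of depth at most $\ell$.

We consider two measures of complexity,
$$
\Delta_1(m)=|m|+|m|\log(k|m|),\qquad \Delta_2(m)=|m|+r(m)\log(k\,r(m)).
$$
For $\Delta\in\{\Delta_1,\Delta_2\}$, set $\operatorname{pen}(m)=L\Delta(m)/n$ and
$$
\gamma(m)=\max_{m'\in\mathcal M,\ m'\succeq m}\big[\mathcal H^2(\hat s_m,\hat s_{m'})-\operatorname{pen}(m')\big]+2\operatorname{pen}(m).
$$
Let $\hat m$ minimise $\gamma$ over $\mathcal M$, and put $\hat s=\hat s_{\hat m}$. This is a comparison rule of the type used in [2, 9].

**Theorem 1.** *There are universal constants $L_0$ and $C$ such that the following holds for all $L\ge L_0$, all $n$, every transition density and all $k$-state controls.*

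1. *If $\Delta=\Delta_1$, then*
$$
\mathbb E\mathcal H^2(s,\hat s)\le C\min_{m\in\mathcal M}\big\{\mathbb E\mathcal H^2(s,V_m)+\operatorname{pen}(m)\big\}.
$$
2. *If $\Delta=\Delta_2$, then*
$$
\mathbb E\mathcal H^2(s,\hat s)\le C\min_{m\in\mathcal M}\big\{h_n^2(s,V_m)+\operatorname{pen}(m)\big\}.
$$

**Remark 1.** Since $\mathcal H^2(s,\hat s)\le1$, only partitions with $|m|\le n$ matter. For Markov controls, part 1 is therefore never worse than [1, Theorem 1], up to constants. It gives the rate $1/n$ whenever $s\in V_m$ for a fixed $m\in\mathcal M$.

### 2.1 Proof of Theorem 1

Every cell of $m\vee m'$ belongs to $m$ or to $m'$. Also,
$$
(a+b)\log(a+b)\le a\log a+b\log b+(a+b)\log 2.
$$
Hence $\Delta(m\vee m')\le2\Delta(m)+2\Delta(m')$ for both choices of $\Delta$.

Fix $m\in\mathcal M$ and let $m^+=m\vee\hat m$. Since $\operatorname{pen}\le\gamma$ and $\gamma(\hat m)\le\gamma(m)$, we have $\operatorname{pen}(m^+)\le4\gamma(m)$. By the definition of $\gamma$, both $\mathcal H^2(\hat s_m,\hat s_{m^+})$ and $\mathcal H^2(\hat s,\hat s_{m^+})$ are then at most $5\gamma(m)$. Thus
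$$
\mathcal H^2(s,\hat s)\le3\mathcal H^2(s,\hat s_m)+30\gamma(m). \tag{2.5}
$$

In part 1 let $B=B_m$. In part 2 fix $f\in V_m$ and let $B=B_f$. In both cases $B_{m'}\le B$ for all $m'\succeq m$.

The splitting tree of $m'$ has fewer than $2|m'|$ nodes. Listing in depth-first order whether each node is split gives a prefix-free code, so $\sum_{m'}e^{-2|m'|}\le1$.

Apply Proposition 1 to all cells of each $m'\succeq m$, with $x+2|m'|$ in place of $x$. Here $w\le kM$, and
$$
r\log(2kM^2)\le3\big(M+r\log(kr)\big)\qquad\text{for } 1\le r\le M.
$$
By (2.2), there is a universal $C_1$ such that, with probability at least $1-5e^{-x}$,
$$
2n\mathcal H^2(s,\hat s_{m'})\le C_1\big(\Delta(m')+x+B+\mathbb EB\big)\quad\text{for all }m'\succeq m.
$$
Take $L_0=C_1$. On this event the triangle inequality gives
$$
\gamma(m)\le3\operatorname{pen}(m)+2C_1(x+B+\mathbb EB)/n.
$$
Substitute in (2.5) and integrate over $x$ to get $\mathbb E\mathcal H^2(s,\hat s)\le C(\operatorname{pen}(m)+\mathbb EB/n)$. Finally, optimise over $f$ and $m$. ∎

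## 3 The Minimax Risk

We now show that the logarithm in $\Delta_1$ is necessary. Let $\mu$ be Lebesgue measure and define
$$
\mathfrak R(m,k,n)=\inf_{\tilde s}\ \sup\ \mathbb E\mathcal H^2(s,\tilde s).
$$
The infimum is over all estimators. The supremum is over transition densities $s\in V_m$, $k$-state controls and initial laws.

**Theorem 2.** *Let $d_1,d_2\ge1$. There are $c>0$ and $M_0$, depending only on $d_1$ and $d_2$, such that for all $k\ge1$, $M\ge M_0$ and $n\ge M_0M$,*
$$
c\,\psi\le\max_{m\text{ dyadic},\ |m|\le M}\mathfrak R(m,k,n)\le C\psi,\qquad
\psi=\frac Mn\min\Big\{\log(kM),\ \log\log\frac nM\Big\}.
$$
*The lower bound holds for a single policy and initial law, which do not depend on $s$ and may be known to the estimator.*

The second term in the minimum is the familiar cost of optional stopping [8, 10, 12]. The new content is that Markov controls incur this cost in full until it reaches the order of $\log M$, and that it then stops growing. In particular, an oracle inequality for Markov controls that holds for all $n$ with penalty $\phi(|m|)/n$, for a nondecreasing $\phi$, requires $\phi(M)\gtrsim M\log M$.

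The lower bound comes from a finite **coin chain**. Its state set contains two states called $0$ and $1$, and it has two kinds of control.

- For each state $z$, the control "go to $z$" is admissible everywhere and leads to $z$.
- For $u=1,\dots,R$, the control "toss $u$" is admissible at $0$. It leads to $1$ with unknown probability $p_u$, and to $0$ otherwise.

Let $n_u$ be the number of tosses of coin $u$. The following is proved in Section B.6.

**Proposition 2.** *Let $J$ be a sufficiently large power of two. On the coin chain with $J^9$ states, started at $0$, there are a Markov policy of duration at most $Re^{J^3}$ and a prior on $(p_u)$ such that all estimators, randomised or not, satisfy*
$$
\mathbb E\sum_{u=1}^Rn_u(\hat p_u-p_u)^2\ge\frac{R\log J}{256}.
$$

### 3.1 Proof of Theorem 2

**Upper bound.** If $s\in V_m$, then $B_m=0$. By (2.2) and (2.3), the risk of $\hat s_m$ is at most $CM\log(kM)/n$.

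For the other term, use inequality (A.1) of Appendix A. Take for $\mathcal V$ all vectors $(e^{j_K})_{K\in m}$ with nonnegative integers $j_K$ satisfying $\sum_Kj_K\le M\log(1+n/M)$. This list has at most $\big(e(1+\log(1+n/M))\big)^M$ members. By concavity it includes the choice $j_K=\lfloor\log(1+N_K)\rfloor$. Hence $\mathbb E\sum_KZ_K\le CM\log\log(n/M)$.

**Lower bound, Case I ($k\le M$).** Let $\ell$ be the largest integer with $2^{d+1+\ell d_2}\le M$, and put $2R=2^{\ell d_2}$. Let $J$ be the largest power of two not exceeding
$$
\min\big\{M^{1/(20d_2)},\ (\log(n/M))^{1/3}\big\}.
$$
For $M_0$ large, Proposition 2 applies, and
$$
Re^{J^3}\le n,\qquad J^9\le\min\{R,2^\ell\},\qquad \ell J^{18}\le2R.
$$

Represent the states and controls of the coin chain by distinct dyadic cubes of depth $\ell$ in $\chi$ and $\mathbb I$, with the states $0$ and $1$ represented by siblings. Mark the depth-$\ell$ cubes of $[0,1]^d$ that represent possible transitions. Let $m$ be obtained by splitting exactly the strict ancestors of marked cubes. The tosses account for at most $\sum_{j<\ell}2^{jd_2}\le2R$ ancestors, and the other controls for at most $\ell J^{18}$. Thus $|m|\le2^d\cdot4R\le M$.

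We define $s\in V_m$ as follows. On a marked cube, $s$ is the transition probability divided by the volume of the destination.

To fill in the other rows, call a dyadic state-control cube of depth at most $\ell$ *busy* if it contains the cube of an admissible pair. A maximal non-busy cube $I$ has a busy parent, which is the row of a split cube. So $m$ contains a cube $I\times Y$. Choose one such cube for each $I$, and set $s=1/\mu(Y)$ on it. Set $s=0$ on all remaining cubes. Every state-control pair lies either in an admissible cube or in exactly one maximal non-busy cube, so $s$ is a transition density.

Run the policy of Proposition 2, and stay at $0$ afterwards. The positions of the $X_i$ within their cubes are independent noise. Given an estimator $\tilde s$, let $\sqrt{\hat p_u}$ be the average, over the tosses $i$ of coin $u$, of
$$
1\wedge\Big(\int_{\text{cube of state }1}\tilde s(U_i,y)\,dy\Big)^{1/2}.
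$$
The reverse triangle inequality and Jensen's inequality give
$$
2n\mathcal H^2(s,\tilde s)\ge\sum_un_u\big(\sqrt{p_u}-\sqrt{\hat p_u}\big)^2\ge\frac14\sum_un_u(p_u-\hat p_u)^2.
$$
The Bayes risk is therefore at least $R\log J/(2048n)\ge c\psi$.

**Lower bound, Case II ($k>M$).** Replace $M^{1/(20d_2)}$ by $k^{1/10}$ in the definition of $J$, and embed only the states $0$ and $1$. The controller simulates every other state by holding its name in $W_i$ while keeping the chain at $0$. The observations are a randomised function of the simulated trajectory, so the same bound holds. ∎

## 4 Applications

### 4.1 Estimating the Transition Matrix of a Finite CMC

**Corollary 1.** *Let $\chi$ and $\mathbb I$ be finite and let $\mu$ be counting measure. Suppose that the $k$-state controls use at most $R$ state-control pairs, with at most $E$ possible transitions from them in total. Then the empirical transition matrix $\hat s$ satisfies*
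$$
\mathbb E\mathcal H^2(s,\hat s)\le C\,\frac{E+R\log(2k|\chi|)}n.
$$
*In particular, under any Markov controls its risk is at most $C|\chi|^2|\mathbb I|/n$.*

*Proof.* Let $m$ consist of singletons and take $f=s$, so that $B_m=B_f=0$ and $w=k|\chi|$. Apply (2.4) to the cells of positive probability in one row, for which $r=1$ and $M\le|\chi|$. Integrate over $x$, sum over the rows and use (2.2). ∎

Dense transition matrices are thus learned at the parametric rate under every time-dependent Markov policy, while sparse ones need not be. The coin chain with $|\chi|^2$ coins has $E\le3|\chi|^2$, yet for long horizons Proposition 2 forces a risk of order $E\log|\chi|/n$.

### 4.2 Uniform Risk Bounds over Hölder Classes

**Corollary 2.** *Let $\mu$ be Lebesgue measure, let the controls be $k$-state, and let $\sqrt s$ be $\sigma$-Hölder on $[0,1]^d$ with $0<\sigma\le1$. Use $\Delta_2$ and a family $\mathcal M$ containing the regular dyadic partitions with at most $n$ cells. Then*
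$$
\mathbb E\mathcal H^2(s,\hat s)\le C'n^{-2\sigma/(2\sigma+d)},
$$
*where $C'$ depends only on $k$, $L$, $d$ and the Hölder constant.*

*Proof.* The regular partition of depth $j$ has $|m|=2^{jd}$ and $r(m)=2^{j(d-d_1)}$. Hence $\Delta_2(m)\le C'2^{jd}$, while $h_n^2(s,V_m)\le C'2^{-2j\sigma}$. Take $j=\lfloor(\log_2n)/(2\sigma+d)\rfloor$ in Theorem 1. ∎

The estimator does not use $\sigma$. The same computation with the penalty of [1] gives $(\log n/n)^{2\sigma/(2\sigma+d)}$.

## 5 Conclusions

Under time-dependent Markov controls, the worst-case cost per parameter of estimating the transition density is bounded in the horizon and logarithmic in the size of the model. Hidden memory with $k$ states adds $\log k$.

The results have two limitations. The factor $\log(kM)$ is attained only when $n/M$ is exponential in a power of $kM$, and Theorem 2 shows that this is unavoidable. Also, our penalties are not additive over cells, so the dynamic programme of [11] does not apply directly. The rule is easy to compute over regular partitions, which suffices for Corollary 2, but we do not give a polynomial-time algorithm over all dyadic partitions.

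## References

1. I. Banerjee, V. Rao and H. Honnappa. Adaptive estimation of the transition density of controlled Markov chains. arXiv:2505.14458, 2025.
2. Y. Baraud and L. Birgé. Estimating the intensity of a random measure by histogram type estimators. *Probab. Theory Related Fields* 143, 2009.
3. E. Bensimon, A. Kontorovich and G. Wolfer. Mixing-agnostic estimation of Markov chains. arXiv:2612.27428, 2026.
4. R. Bhattacharyya, S. Chakrabarty and I. Banerjee. Adaptive estimation and optimal control in offline contextual MDPs without stationarity. arXiv:2605.03393, 2026.
5. M. Braverman, S. Garg and O. Zamir. Tight space complexity of the coin problem. *FOCS*, 2021.
6. D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.* 12, 1984.
7. T. M. Cover. Hypothesis testing with finite statistics. *Ann. Math. Statist.* 40, 1969.
8. J. C. Duchi and S. Haque. An information-theoretic lower bound in time-uniform estimation. arXiv:2402.08794, 2024.
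9. A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* 39, 2011.
10. A. Kirichenko and P. Grünwald. Minimax rates without the fixed sample size assumption. arXiv:2006.11170, 2020.
11. M. Sart. Estimation of the transition density of a Markov chain. *Ann. Inst. Henri Poincaré Probab. Stat.* 50, 2014.
12. J. Shin, A. Ramdas and A. Rinaldo. On the bias, risk and consistency of sample means in multi-armed bandits. arXiv:1902.00746, 2019.
13. I. Sonin. The asymptotic behaviour of a general finite nonhomogeneous Markov chain (the decomposition-separation theorem). *IMS Lecture Notes Monogr. Ser.* 30, 1996.
14. T. Steinke, S. Vadhan and A. Wan. Pseudorandomness and Fourier growth bounds for width 3 branching programs. arXiv:1405.7028, 2014.

## A Sketch of Proof of Proposition 1

This appendix states the ingredients, which are proved in Appendix B. We keep the notation of Proposition 1.

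For $\lambda\in\mathbb R^{m_0}$, extended by zero to $m$, define the tilted transition density
$$
s_\lambda(u,y)=\frac{s(u,y)e^{\lambda_K}}{\sum_{K'\in m}p_{K'}(u)e^{\lambda_{K'}}},\qquad(u,y)\in K.
$$
Let $\mathbb P_\lambda$ be the law with this density and with the same policy and initial law. Put $\mathcal L_\lambda=d\mathbb P_\lambda/d\mathbb P$.

A large value of $Z_K$ is detected by a tilt on the scale $N_K^{-1/2}$. Since $N_K$ is random, the usual argument takes a union bound over its order of magnitude, and this is where the horizon enters. We show that, above a threshold that does not involve $n$, the scale of the tilt can instead be read off from the data.

**Step I: A martingale inequality.**

**Theorem 3.** *There is a universal constant $C_*$ with the following property. Let $(g_i)_{i=0}^n$ be a bounded real martingale. Let $\mathcal A_i\subset\mathbb R$ be deterministic nonempty sets with at most $w$ elements each. Then*
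$$
\mathbb E\sum_{i=1}^n|g_i-g_{i-1}|^{3/2}\le C_*^w\,\mathbb E\Big[|g_n-g_0|^{3/2}+\sum_{i=1}^{n-1}\operatorname{dist}(g_i,\mathcal A_i)^{3/2}\Big].
$$

**Step II: The counts are insensitive to tilting.** Let $K_i$ be the cell containing $(U_i,X_{i+1})$. Let $Q_i$ be the conditional law of $X_{i+1}$ given $(U_i,K_i)$, and let $\bar Q_i$ be the normalised restriction of $\mu$ to $Y_{K_i}$. Put
$$
b_i=\int\Big(\sqrt{dQ_i}-\sqrt{d\bar Q_i}\Big)^2\in[0,2],\qquad \beta=2(1+\mathbb EB_m)e^x,\qquad \Omega=\prod_{i<n}(1-b_i/\beta).
$$
The number $b_i$ measures how much information the position within a cell can carry. Tilting changes neither $Q_i$ nor $b_i$.

**Lemma 3.** *We have $\mathbb P(\Omega<1/2)\le2e^{-x}$. Moreover, let $z\in(0,1]^{m_0}$ and $\Phi(\lambda)=\mathbb E_\lambda\big[\Omega\prod_{K\in m_0}z_K^{N_K}\big]$. Then for every $\lambda$ and every $K$ with $z_K<1$,*
$$
|\partial_K\Phi(\lambda)|\le C^w\beta\,(1-z_K)^{-1/3}.
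$$

**Step III: Tilts that depend on the data.** For a large universal constant $C_0$, let
$$
\log t_0=C_0\big(w+M^2+x+\log(1+\mathbb EB_m)\big),\qquad t_j=e^jt_0.
$$
Let $(\mathcal E_K)$ be independent standard exponential variables, independent of the process. Define the randomised scale and count
$$
S_K=\min\{j\ge0:t_j\ge N_K/\mathcal E_K\},\qquad \tilde N_K=t_{S_K}.
$$
Operations on vectors are taken coordinatewise. The next lemma works because the exponent $1/3$ in Lemma 3 is less than $1/2$.

**Lemma 4.** *Let $\theta_{\max}=500(M+x)e^{1+M+x}$. For every deterministic $\theta\in[-\theta_{\max},\theta_{\max}]^{m_0}$,*
$$
\mathbb E\big[\Omega\,\mathcal L_{\theta/\sqrt{\tilde N}}\big]\le2.
$$

**Step IV: From tilts to deviations.** Let $\Theta=\{0\}\cup\{\pm e^j:j\in\mathbb Z\}$, with weights $\varpi(0)=1/6$ and $\varpi(\pm e^j)=e^{-|j|}/6$. These sum to less than one. Extend $\varpi$ to $\Theta^{m_0}$ as a product.

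**Lemma 5.** *Let $v\in[1,\infty)^{m_0}$, $\zeta\in[1,\infty]$ and $\mathcal C\subseteq m_0$. On every sample path there is $\theta\in\Theta^{m_0}$, vanishing outside $\mathcal C$, such that $|\theta_K|\le\zeta\sqrt{v_K/(1+N_K)}$ and*
$$
\frac1{32}\sum_{K\in\mathcal C}(Z_K\wedge\zeta)\le\log\big(\varpi(\theta)\mathcal L_{\theta/\sqrt v}\big)+8M+\sum_{K\in\mathcal C}\Big|\log\frac{1+N_K}{v_K}\Big|.
$$

We record one consequence. Let $\mathcal V\subset[1,\infty)^{m_0}$ be a deterministic finite list. Since $\mathbb E\mathcal L_\lambda=1$, the sum $\sum_{v\in\mathcal V}\sum_\theta\varpi(\theta)\mathcal L_{\theta/\sqrt v}$ has mean at most $|\mathcal V|$. By Markov's inequality and Lemma 5 with $\zeta=\infty$, with probability at least $1-e^{-x}$,
$$
\frac1{32}\sum_{K\in\mathcal C}Z_K\le\log|\mathcal V|+x+8M+\sum_{K\in\mathcal C}\Big|\log\frac{1+N_K}{v_K}\Big|\quad\text{for all }v\in\mathcal V,\ \mathcal C\subseteq m_0. \tag{A.1}
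$$
We use Lemma 4 for cells with $N_K\ge t_0$, and (A.1) for the others.

## B Proofs

### B.1 Proof of Theorem 3

Write $p=3/2$. We use Doob's maximal inequality and the following case of Burkholder's inequality [6]: if $(\eta_j)$ is a martingale difference sequence and $\epsilon_j\in\{0,1\}$ are deterministic, then $\|\sum\epsilon_j\eta_j\|_p\le2\|\sum\eta_j\|_p$.

We prove a stopped version by induction on $w\ge0$. Consider a bounded martingale $g$, a stopping time $\tau\le n$, deterministic sets $\mathcal A_i$ with $|\mathcal A_i|\le w$, and an adapted sequence $\bar g$ such that $\bar g_i\in\mathcal A_i$ whenever $0<i<\tau$. Put $e_i=|g_i-\bar g_i|$. Let $c_w$ be the smallest constant such that
$$
\mathbb E\sum_{0<i\le\tau}|g_i-g_{i-1}|^p\le c_w\,\mathbb E\Big[|g_\tau-g_0|^p+\sum_{0<i<\tau}e_i^p\Big]
$$
for all such systems and all $n$.

If $w=0$, then $\tau\le1$, so $c_0=1$. It suffices to show that $c_w\le C_*c_{w-1}$. The theorem then follows by taking $\tau=n$ and letting $\bar g_i$ be a nearest point of $\mathcal A_i$.

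We may use the filtration generated by $(g_i,\bar g_i,\mathbf 1\{\tau\le i\})$, so that regular conditional laws exist. By conditioning at time zero, we may also assume that the initial $\sigma$-field is trivial, $g_0=0$ and $\tau\ge1$.

**Step I: One independent copy.** Let $(g',\bar g',\tau')$ be an independent copy of the system, and put $\rho=\tau\wedge\tau'$. By symmetry, $\mathbb P(\rho=\tau)\ge1/2$.

Let $\sigma_0=0$. Let $\sigma_{j+1}$ be the first $i\in(\sigma_j,\rho)$ with $\bar g_i=\bar g_i'$, or $\rho$ if there is none. For $\sigma_j<i<\sigma_{j+1}$ we have $\bar g_i\in\mathcal A_i\setminus\{\bar g_i'\}$.

Condition on the whole copy and on the original up to time $\sigma_j$. The sets $\mathcal A_i\setminus\{\bar g_i'\}$, taken to be empty for $i\ge\tau'$, become deterministic and have at most $w-1$ elements. Apply the induction hypothesis between $\sigma_j$ and $\sigma_{j+1}$, and sum over $j$:
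$$
\mathbb E\sum_{0<i\le\rho}|g_i-g_{i-1}|^p\le c_{w-1}\,\mathbb E\Big[\sum_j|g_{\sigma_{j+1}}-g_{\sigma_j}|^p+\sum_{0<i<\rho}e_i^p\Big].
$$

Let $D=g-g'$. The indicator of $\{\sigma_j<i\le\sigma_{j+1}\}$ is predictable for the joint filtration. Multiply $g_i-g_{i-1}$ and $-(g_i'-g_{i-1}')$ by it, and list the results alternately. This gives a martingale difference sequence with sum $D_{\sigma_{j+1}}-D_{\sigma_j}$. Deleting every second term, Burkholder's inequality yields
$$
\mathbb E|g_{\sigma_{j+1}}-g_{\sigma_j}|^p\le2^p\,\mathbb E|D_{\sigma_{j+1}}-D_{\sigma_j}|^p.
$$
Now $D_0=0$ and $|D_\rho|\le|g_\rho|+|g_\rho'|$. At every intermediate time $i=\sigma_j$ we have $|D_i|\le e_i+e_i'$. Summing over $j$ and using the symmetry between the two copies, we obtain
$$
\mathbb E\sum_{0<i\le\rho}|g_i-g_{i-1}|^p\le Cc_{w-1}\,\mathbb E\Big[|g_\rho-g_0|^p+\sum_{0<i<\rho}e_i^p\Big]. \tag{B.1}
$$

**Step II: Replacing the copy when it stops.** Put $\rho_0=0$. If $\rho_l<\tau$, apply Step I to the conditional law of the system after $\rho_l$, using fresh randomness for the new copy, and call the resulting time $\rho_{l+1}$. Otherwise put $\rho_{l+1}=\tau$. Then $\rho_n=\tau$.

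On $\{\rho_l<\tau\}$, the event $\rho_{l+1}=\tau$ has conditional probability at least $1/2$, given the past at $\rho_l$ and the earlier copies. Hence
$$
\sum_l\mathbb E\big[|g_{\rho_l}|^p\mathbf 1\{\rho_l<\tau\}\big]\le2\sum_l\mathbb E\big[|g_{\rho_l}|^p\mathbf 1\{\rho_l<\tau=\rho_{l+1}\}\big]\le2\,\mathbb E\max_{i\le\tau}|g_i|^p.
$$
By Doob's inequality the right side is at most $C\mathbb E|g_\tau|^p$. Therefore $\mathbb E\sum_l|g_{\rho_{l+1}}-g_{\rho_l}|^p\le C\mathbb E|g_\tau|^p$. Summing the conditional versions of (B.1) over $l$ gives $c_w\le C_*c_{w-1}$. ∎

### B.2 Proof of Lemma 3

Apply (2.1) to $s(U_i,\cdot)$ on $Y_K$, for each $i$ and each cell $K$ with $U_i\in I_K$. This gives $\sum_i\mathbb E[b_i\mid U_i]\le2B_m$. Hence $\mathbb E(1-\Omega)\le2\mathbb EB_m/\beta\le e^{-x}$, and Markov's inequality proves the first claim.

For the second claim we work under $\mathbb P_\lambda$, and set $z_{K'}=1$ for $K'\notin m_0$. Using independent randomness, let the process survive step $i$ with probability $z_{K_i}(1-b_i/\beta)$. Let $\alpha_i$ indicate survival through all steps before $i$, so that $\Phi(\lambda)=\mathbb E_\lambda\alpha_n$.

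The probability of being killed at step $i$ is at least $\max\{1-z_{K_i},\,b_i/\beta\}$, and the process is killed at most once. Therefore
$$
\mathbb E_\lambda\sum_i\alpha_ib_i\le\beta,\qquad \mathbb E_\lambda\sum_i\alpha_i\mathbf 1\{K_i=K\}\le\frac1{1-z_K}. \tag{B.2}
$$

Let $\mathcal G_0$ be trivial, and let $\mathcal G_{i+1}$ be generated by $(U_j,W_j,W_{j+1},K_j,\alpha_{j+1})_{j\le i}$. Thus $\mathcal G_{i+1}$ reveals the cell of the $i$-th transition, but not the position of $X_{i+1}$ within it. Put $g_i=\mathbb E_\lambda[\alpha_n\mid\mathcal G_i]$.

Let $F_i(y,\iota)\in[0,1]$ be the probability of surviving all remaining steps from $(X_i,W_i)=(y,\iota)$. By Definition 1 this is a deterministic function, and
$$
g_{i+1}=\alpha_{i+1}\int F_{i+1}(y,W_{i+1})\,Q_i(dy).
$$
Replacing $Q_i$ by $\bar Q_i$ gives a variable $\bar g_{i+1}$ that lies in a deterministic set of at most $w+1$ values.

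We next bound the error of this replacement. Write
$$
d\bar Q-dQ=2\sqrt{dQ}\,\Big(\sqrt{d\bar Q}-\sqrt{dQ}\Big)+\Big(\sqrt{d\bar Q}-\sqrt{dQ}\Big)^2.
$$
For $F$ with values in $[0,1]$, integrate $F-\int F\,dQ_i$ against this identity. The Cauchy–Schwarz inequality gives
$$
\Big|\int F\,d\bar Q_i-\int F\,dQ_i\Big|\le2\sqrt{b_i\operatorname{Var}_{Q_i}F}+b_i\le\operatorname{Var}_{Q_i}F+2b_i.
$$
For $i+1<n$ we have $\alpha_{i+1}F_{i+1}(X_{i+1},W_{i+1})=\mathbb E_\lambda[g_{i+2}\mid\mathcal G_{i+1},X_{i+1}]$. It follows that
$$
\mathbb E_\lambda\big[\alpha_{i+1}\operatorname{Var}_{Q_i}F_{i+1}(\cdot,W_{i+1})\big]\le\mathbb E_\lambda(g_{i+2}-g_{i+1})^2,
$$
and these terms sum to at most $1$. Together with (B.2), this gives $\mathbb E_\lambda\sum_{0<i<n}|g_i-\bar g_i|\le1+2\beta$. Each error is at most $1$, so Theorem 3 yields
$$
\mathbb E_\lambda\sum_i|g_{i+1}-g_i|^{3/2}\le C_*^{w+1}(2+2\beta). \tag{B.3}
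$$

Finally, $\partial_K\log\mathcal L_\lambda=\sum_i\eta_i$, where $\eta_i=\mathbf 1\{K_i=K\}-\mathbb P_\lambda(K_i=K\mid U_i)$. The variable $\eta_i$ is $\mathcal G_{i+1}$-measurable and has mean zero given $\mathcal G_i$. Since $\alpha_n=\alpha_n\alpha_i$,
$$
\partial_K\Phi(\lambda)=\sum_i\mathbb E_\lambda[\alpha_n\alpha_i\eta_i]=\sum_i\mathbb E_\lambda\big[(g_{i+1}-g_i)\alpha_i\eta_i\big].
$$
We have $|\eta_i|^3\le\eta_i^2$ and $\mathbb E_\lambda[\eta_i^2\mid\mathcal G_i]\le\mathbb P_\lambda(K_i=K\mid\mathcal G_i)$. By (B.2), $\mathbb E_\lambda\sum_i\alpha_i|\eta_i|^3\le(1-z_K)^{-1}$. Hölder's inequality with exponents $3/2$ and $3$, together with (B.3), completes the proof. ∎

### B.3 Proof of Lemma 4

We switch on the tilts one scale at a time. For $j\ge-1$ let
$$
\lambda_K^{(j)}=\theta_K\,t_{S_K}^{-1/2}\,\mathbf 1\{S_K\le j\},\qquad \Sigma_j=\mathbb E\big[\Omega\,\mathcal L_{\lambda^{(j)}}\big].
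$$
Then $\Sigma_{-1}\le1$. By Fatou's lemma, it suffices to show that $\sum_{j\ge0}|\Sigma_j-\Sigma_{j-1}|\le1$.

Fix $j\ge0$. Both $\lambda^{(j)}$ and $\lambda^{(j-1)}$ are determined by the vector $(S_K\wedge(j+1))_K$, which has at most $(j+2)^M$ values. For a fixed value $u$, the two tilts are deterministic. They differ only in the coordinates with $u_K=j$, and there by at most $\theta_{\max}t_j^{-1/2}$.

Given the trajectory, the $S_K$ are independent, and $S_K\le l$ has probability $(e^{-1/t_l})^{N_K}$. The conditional probability of the value $u$ is therefore a signed sum of at most $2^M$ products $\prod_Kz_K^{N_K}$. In each of them, a coordinate with $u_K=j$ has $z_K\le e^{-1/t_j}$, so that $(1-z_K)^{-1}\le2t_j$.

Apply Lemma 3 to each product, along the segment between the two tilts. This gives
$$
|\Sigma_j-\Sigma_{j-1}|\le(2j+4)^M\cdot M\theta_{\max}t_j^{-1/2}\cdot C^w\beta\,(2t_j)^{1/3}.
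$$
Since $\sum_j(2j+4)^Me^{-j/6}\le(CM)^M$, the sum over $j$ is at most $(CM)^MC^w\beta\,\theta_{\max}\,t_0^{-1/6}$. This is at most $1$ when $C_0$ is large enough. ∎

### B.4 Proof of Lemma 5

Suppose that all $|\lambda_K|\le1$. The inequalities $\log u\le u-1$ and $e^\lambda\le1+\lambda+\lambda^2$ give
$$
\log\mathcal L_\lambda=\sum_K\lambda_KN_K-\sum_i\log\sum_Kp_K(U_i)e^{\lambda_K}\ge\sum_K\big[\lambda_K(N_K-\Gamma_K)-\lambda_K^2\Gamma_K\big].
$$
Set $\theta_K=0$ if $K\notin\mathcal C$ or $Z_K\le1$. Such a cell costs $\log6$ through its weight and contributes at most $1/32$ to the left side of the claim.

For any other cell, drop the index $K$ and put
$$
z=Z\wedge\zeta\ge1,\qquad \omega=\min\Big\{\frac{\sqrt Z}{\sqrt N+\sqrt\Gamma},\ \frac z{\sqrt{1+N}}\Big\}\le1.
$$
Choose $\theta=\pm e^j$, with the sign of $N-\Gamma$, so that $\lambda=\theta/\sqrt v$ satisfies $\omega/(2e)\le|\lambda|\le\omega/2$. The required bound on $|\theta|$ is immediate.

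We have $|\lambda|\Gamma\le|N-\Gamma|/2$. Also $|N-\Gamma|=\sqrt Z(\sqrt N+\sqrt\Gamma)\ge\sqrt{(1+N)/2}$. Hence
$$
\lambda(N-\Gamma)-\lambda^2\Gamma\ge\frac{\omega|N-\Gamma|}{4e}\ge\frac z{4e\sqrt2}\ge\frac z{16}.
$$
Since $\sqrt N+\sqrt\Gamma\le2\sqrt N+\sqrt Z\le3\sqrt{Z(1+N)}$, we have $1/3\le\omega\sqrt{1+N}\le z$. Consequently
$$
|j|\le3+\log z+\Big|\log\frac{1+N}v\Big|.
$$
The weight of this coordinate costs $|j|+\log6$. Use $\log z\le z/32+3$ and sum over the cells. ∎

### B.5 Proof of Proposition 1

**Cells with $N_K\ge t_0$.** For these cells, $N_K/\mathcal E_K\le\tilde N_K\le\max\{N_K,\,eN_K/\mathcal E_K\}$. Hence
$$
\Big|\log\frac{1+N_K}{\tilde N_K}\Big|\le1+|\log\mathcal E_K|.
$$
Moreover, $\mathbb Ee^{|\log\mathcal E_K|/2}\le\mathbb E(\mathcal E_K^{1/2}+\mathcal E_K^{-1/2})=\tfrac32\sqrt\pi<e$. By Lemmas 3 and 4 and Markov's inequality, the following three inequalities hold together with probability at least $1-4e^{-x}$:
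$$
\Omega\ge\frac12,\qquad\sum_{K\in m_0}|\log\mathcal E_K|\le2(M+x),\qquad\sum_{\theta\in\Theta^{m_0},\ \|\theta\|_\infty\le\theta_{\max}}\varpi(\theta)\,\Omega\,\mathcal L_{\theta/\sqrt{\tilde N}}\le2e^x.
$$
On this event, apply Lemma 5 with $v=\tilde N$, $\zeta=500(M+x)$ and $\mathcal C=\{K\in m_0:N_K\ge t_0\}$. The resulting $\theta$ satisfies $\|\theta\|_\infty\le\theta_{\max}$. Hence
$$
\frac1{32}\sum_{K\in\mathcal C}(Z_K\wedge\zeta)\le\log4+x+9M+2(M+x)\le13(M+x).
$$
As $416(M+x)<\zeta$, no term is truncated. Thus $\sum_{K\in\mathcal C}Z_K\le416(M+x)$.

**Cells with $N_K<t_0$.** Let $x'=x+\log(1+\mathbb EB_m)$. Then $\log t_0\le C_0(w+M^2)(1+x'/M)$, so for $1\le q\le M$,
$$
q\log\big(1+M\log(1+t_0)\big)\le Cq\log(2wM)+x'. \tag{B.4}
$$

For (2.3), let $\mathcal V$ consist of all vectors $(e^{j_K})$ with integers $0\le j_K\le\log(1+t_0)$. One of them satisfies $|\log((1+N_K)/v_K)|\le1$ on all cells with $N_K<t_0$. Apply (A.1), and then (B.4) with $q=M$.

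For (2.4), let $\kappa_K$ be $\mu(Y_K)$ times the value of $f$ on $K$. By the reverse triangle inequality in $L^2$,
$$
\sum_K\big(\sqrt{\Gamma_K}-\sqrt{\kappa_Kn_{I_K}}\big)^2\le B_f.
$$
Take $v_K=\exp\lfloor\log(1+\min\{\kappa_Kn_{I_K},t_0\})\rfloor$. The coordinates of $v$ in a given row $I$ are nondecreasing functions of the single number $n_I$. Jointly, they therefore take at most $1+M\log(1+t_0)$ values. So $v$ lies in a deterministic list $\mathcal V$ for which $\log|\mathcal V|$ is bounded by (B.4) with $q=r$.

The map $u\mapsto\log(1+u^2)$ is $1$-Lipschitz. Hence, when $N_K<t_0$,
$$
\Big|\log\frac{1+N_K}{v_K}\Big|\le1+\big|\sqrt{N_K}-\sqrt{\kappa_Kn_{I_K}}\big|\le18+\frac{Z_K}{64}+\big(\sqrt{\Gamma_K}-\sqrt{\kappa_Kn_{I_K}}\big)^2.
$$
Substitute in (A.1) and absorb the terms $Z_K/64$ into the left side.

Adding the contributions of the two groups of cells proves both (2.3) and (2.4). ∎

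### B.6 Proof of Proposition 2

A *program* is a finite sequence of instructions, each of which assigns a possibly random control to every state. A state not mentioned in an instruction receives the control "go to itself". A program is thus a Markov policy. Below, $J$ is a sufficiently large power of two, and $o(1)$ refers to $J\to\infty$.

**Lemma 6.** *Let $t=2^l$ with $0\le l<J^2$, and let $q\in[0,1]$. There is a program of length at most $J^{7J^2}$ that uses the states $0$, $1$ and a fixed set of at most $6J^8$ other states, with the following property. Started at $0$, it tosses a given coin exactly $t$ times and ends in a state that encodes a number $\hat G$. Let $H$ be the number of ones and $G=(H-tq)/\sqrt t$. If the success probability $p$ satisfies $|p-q|\sqrt t\le J^2$, then*
$$
\mathbb P\big(|\hat G-G|>J^{-1/4}\big)\le J^{-2}.
$$

*Proof.* Let $\mathsf G=J^{-3}\mathbb Z\cap[-J^3,J^3]$. Let $\operatorname{rd}$ denote unbiased random rounding to a neighbouring point of $J^{-3}\mathbb Z$, followed by clipping to $[-J^3,J^3]$. We use states $\operatorname{out}(j,v)$ and $\operatorname{hold}(j,v)$ for $0\le j<J^2$ and $v\in\mathsf G$.

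The program $\mathsf P_0$ tosses the coin and then sends each state $\xi\in\{0,1\}$ to $\operatorname{out}(0,\operatorname{rd}(\xi-q))$.

The program $\mathsf P_{j+1}$ first runs $\mathsf P_j$ and sends every $\operatorname{out}(j,v)$ to $\operatorname{hold}(j,v)$. It then executes the following block for each $v\in\mathsf G$ in turn.

1. Send $\operatorname{hold}(j,v)$ to $0$.
2. Run $\mathsf P_j$.
3. Send every $\operatorname{out}(j,v')$ to $\operatorname{out}\big(j+1,\operatorname{rd}((v+v')/\sqrt2)\big)$.

The third instruction may depend on $v$, because $v$ is determined by the time. The program $\mathsf P_j$ does not touch $\operatorname{hold}(j,\cdot)$ or $\operatorname{out}(j+1,\cdot)$. The chain is therefore active in exactly one block and waits through the others.

By induction, $\mathsf P_l$ makes $2^l$ tosses and ends in some state $\operatorname{out}(l,\hat G)$. The lengths satisfy $T_0=2$ and $T_{j+1}\le(|\mathsf G|+1)(T_j+2)\le J^7T_j$.

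Consider the same computation without clipping. The output of an active call at level $j$ is $2^{-j/2}\sum(\xi-q)$, summed over its tosses, plus a weighted sum of rounding errors. These errors are martingale differences bounded by $J^{-3}$, and their squared weights sum to $j+1\le J^2$.

By the Azuma–Hoeffding inequality, the output differs from $2^{j/2}(p-q)$ by more than $J^2$ with probability at most $2e^{-J^4/4}$. There are fewer than $2^{J^2}$ active calls, so clipping occurs with probability $o(J^{-2})$. Without clipping, $\mathbb E(\hat G-G)^2\le J^{-4}$, and Chebyshev's inequality finishes the proof. ∎

We treat the coins in consecutive time windows, each starting and ending at $0$, and give them independent priors. The other windows are then independent noise for any given coin, so it suffices to treat one coin.

**The prior.** We use a multiscale prior, in the spirit of the lower bounds for time-uniform estimation in [8]. For $1\le j\le J$, let
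$$
a=\tfrac14\sqrt{\log J},\qquad \tau_j=J^{12j},\qquad \delta_j=a/\sqrt{\tau_j}.
$$
For independent uniform signs $\omega_1,\dots,\omega_J$, put $q_j=\frac12+\sum_{i\le j}\omega_i\delta_i$ and $p=q_J$.

**The policy.** The program $\operatorname{Stage}(j;\hat\omega_1,\dots,\hat\omega_{j-1})$ uses Lemma 6 with the centre $\frac12+\sum_{i<j}\hat\omega_i\delta_i$.

1. Run the counter on $\tau_j$ tosses. If $|\hat G|\le2J^{-1/4}$, go to a state $\operatorname{halt}$. Otherwise go to $0$.
2. Run the counter on $J^2\tau_j$ tosses. Go to $\operatorname{wait}(j,+)$ if $\hat G\ge0$, and to $\operatorname{wait}(j,-)$ otherwise.
3. If $j<J$, then for each sign $\epsilon$ in turn, send $\operatorname{wait}(j,\epsilon)$ to $0$ and run $\operatorname{Stage}(j+1;\hat\omega_1,\dots,\hat\omega_{j-1},\epsilon)$.

The policy runs $\operatorname{Stage}(1)$ and then sends all states to $0$. The guesses $\hat\omega_i$ are again stored in the clock, and the policy does not depend on $p$. Every batch size is a power of two less than $2^{J^2}$. The policy uses at most $6J^8+2J+3\le J^9$ states, and its length is at most $2^J(2J^{7J^2}+4)+1\le e^{J^3}$.

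**An idealised experiment.** Give the tosses at stage $j$ the success probability $q_j$ instead of $p$. For $j<J$ we have $|p-q_j|\le2\delta_{j+1}$. The relative entropy between the two experiments is therefore at most
$$
C\sum_{j<J}J^2\tau_j\delta_{j+1}^2\le Ca^2J^{-9}.
$$
By Pinsker's inequality, the joint laws of $\omega$ and the trajectory differ by $o(1)$ in total variation. We work in the idealised experiment until the last step.

**The policy halts.** Let $A_j$ be the event that stage $j$ is reached with $\hat\omega_i=\omega_i$ for all $i<j$. Condition on $A_j$, on $\omega$ and on the past.

In the first batch, $G$ has mean $\omega_ja$ and variance in $[1/5,1/4]$. By the Berry–Esseen theorem,
$$
\mathbb P\big(|G|\le J^{-1/4}\big)\ge C^{-1}J^{-1/4}e^{-5(a+1)^2/2}-CJ^{-6}\ge2J^{-1/2}.
$$
By Lemma 6, the policy then halts at this stage with probability at least $J^{-1/2}$.

In the second batch, $G$ has mean $\omega_jaJ$. By Lemma 6 and Chebyshev's inequality, the recorded sign is wrong with probability at most $2J^{-2}$.

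Let $A_j'\subseteq A_j$ be the event that the policy halts at stage $j$ and that its first batch has $|G|\le3J^{-1/4}$. These events are disjoint. If none occurs, then either a first batch was miscounted, or a sign was wrong, or all $J$ stages were passed with correct signs and without halting. Hence
$$
\sum_j\mathbb P(A_j')\ge1-\frac3J-(1-J^{-1/2})^J=1-o(1).
$$

**Halting leaves a digit undetermined.** The event $A_j'$ is determined by the trajectory and $\omega_1,\dots,\omega_{j-1}$. Condition on these variables, and write $q=q_{j-1}$. On $A_j'$, only the last batch carries information about $\omega_j$. The posterior log-odds of $\omega_j$ are therefore
$$
H\log\frac{q+\delta_j}{q-\delta_j}+(\tau_j-H)\log\frac{1-q-\delta_j}{1-q+\delta_j}=\frac{2aG}{q(1-q)}+O(\tau_j\delta_j^3)=o(1),
$$
uniformly in $j$.

For any estimator $\hat p$, the event $\omega_j(\hat p-q)\le0$ thus has conditional probability at least $1/3$. On this event $|\hat p-p|\ge\delta_j/2$, because $\omega_j(p-q)\ge\delta_j/2$. The coin has been tossed at least $\tau_j$ times, so $n_u(\hat p-p)^2\ge a^2/4$.

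This last inequality therefore has probability at least $1/3-o(1)$ in the idealised experiment, and at least $1/4$ in the real one. Each coin contributes at least $a^2/16=(\log J)/256$ to the expected loss. Summing over the $R$ coins completes the proof. ∎
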